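# A SHORT PROOF OF THE MINTY PRINCIPLE FOR GENERALIZED VECTOR EQUILIBRIUM-LIKE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ceng and Yao which identifies the efficient solutions of a vector optimization problem with the solutions of a generalized Minty vector equilibrium-like problem. The feasible set is invex, Condition C (or the weaker Condition C\*) holds, and the finitely many objectives are locally Lipschitz, pseudoinvex and quasiinvex. The proof chooses a dominating point that strictly improves as many objectives as possible and then tests the Minty problem at one point. It needs none of the skewness, prequasiinvexity, mean value and quasimonotonicity assumptions of the original theorem.

*2020 Mathematics Subject Classification.* 49J40, 49J52, 90C29.

*Key words and phrases.* Minty vector equilibrium-like problem, efficient solution, pseudoinvexity, quasiinvexity, Clarke subdifferential.

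## 1. Introduction and preliminaries

In 1998, Giannessi [9] showed that a Minty vector variational inequality (MVVI) characterizes the efficient solutions of a differentiable convex vector optimization problem (VOP). Yang, Yang and Teo [12] replaced convexity by pseudoconvexity. Nonsmooth, invex and set-valued versions followed; see, e.g., [1, 2, 5–8]. Building on the work of Ansari, Rezaie and Zafarani [2], Ceng and Yao [3, Theorem 3.9] carried the characterization over to generalized Minty vector equilibrium-like problems.

The aim of this note is to prove the theorem of Ceng and Yao directly from the definitions and under fewer assumptions. The other results of [3], on existence of solutions and on weak problems, are independent of that theorem and are not treated here.

Throughout, $K\subseteq\mathbf R^n$ is nonempty, $\eta:K\times K\to\mathbf R^n$ is a map, and $f=(f_1,\dots,f_\ell)$ has real-valued components that are Lipschitz near each point of $K$. We write $\partial^c f_i(x)$ for the Clarke subdifferential and put
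$$\partial^c f(x)=\partial^c f_1(x)\times\cdots\times\partial^c f_\ell(x).$$
The only property of this set that we need is that it is nonempty for each $x\in K$ [4, Proposition 2.1.2].

We also fix functions $\phi_1,\dots,\phi_\ell:\mathbf R^n\times K\times K\to\mathbf R$ and write
$$\Phi(u,x,y)=\big(\phi_1(u_1,x,y),\dots,\phi_\ell(u_\ell,x,y)\big),\qquad u=(u_1,\dots,u_\ell)\in(\mathbf R^n)^\ell .$$
As in [3], $\Phi$ is always assumed to be *equilibrium-like*:
$$\Phi(u,x,y)=-\Phi(u,y,x)\quad\text{for all }u,x,y. \tag{1.1}$$

The problems to be compared are the following, with the abbreviations used in [3].

**Problem (I) (VOP).** Find an *efficient solution*, that is, a point $\bar x\in K$ with
$$f(x)-f(\bar x)\notin-\mathbf R^\ell_+\setminus\{0\}\quad\text{for all }x\in K.$$

**Problem (II) (GMVELP).** Find $\bar x\in K$ such that, for every $x\in K$,
$$\Phi(\zeta,\bar x,x)\notin-\mathbf R^\ell_+\setminus\{0\}\quad\text{for some }\zeta\in\partial^c f(x).$$

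**Problem (III) (GGMVELP).** Find $\bar x\in K$ such that, for every $x\in K$,
$$\Phi(\zeta,\bar x,x)\notin-\mathbf R^\ell_+\setminus\{0\}\quad\text{for all }\zeta\in\partial^c f(x).$$

Since $\partial^c f(x)\ne\emptyset$, a solution of the GGMVELP also solves the GMVELP. We now recall the notions that enter the theorem.

**Definition 1.1.** The set $K$ is *invex* with respect to $\eta$ if $x+t\eta(y,x)\in K$ whenever $x,y\in K$ and $t\in[0,1]$.

**Definition 1.2** (see [3, Definition 3.6]). The function $f_i$ is *pseudoinvex* with respect to $\phi_i$ if, for all $x,y\in K$ and $\xi\in\partial^c f_i(x)$,
$$\phi_i(\xi,x,y)\ge0\ \Longrightarrow\ f_i(x)\le f_i(y). \tag{P}$$
It is *quasiinvex* with respect to $\phi_i$ if, for all such $x,y,\xi$, the inequality $f_i(y)\le f_i(x)$ implies $\phi_i(\xi,x,y)\le 0$. Equivalently,
$$\phi_i(\xi,x,y)>0\ \Longrightarrow\ f_i(x)<f_i(y). \tag{Q}$$

In the next two conditions, $K$ is invex with respect to $\eta$ and $z$ stands for $x+t\eta(y,x)$. Both are taken from [3]. They adapt conditions of Mohan and Neogy [11] and of Gang and Liu [8], respectively.

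**Condition C.** For all $x,y\in K$, $t\in[0,1]$ and $u\in(\mathbf R^n)^\ell$,
$$\eta(x,z)=-t\eta(y,x),\qquad \eta(y,z)=(1-t)\eta(y,x),$$
$$\Phi(u,z,x)=-t\Phi(u,x,y),\qquad \Phi(u,z,y)=(1-t)\Phi(u,x,y).$$

In the terminology of [3], this says that $\eta$ satisfies Condition C with respect to each $\phi_i$.

**Condition C\*.** There are functions $\alpha,\beta:(0,1)\to(0,\infty)$ such that, for all $x,y\in K$, $t\in(0,1)$ and $u\in(\mathbf R^n)^\ell$,
$$\Phi(u,z,x)=-\alpha(t)\Phi(u,x,y),\qquad \Phi(u,z,y)=\beta(t)\Phi(u,x,y).$$

Condition C implies Condition C\*, with $\alpha(t)=t$ and $\beta(t)=1-t$.

## 2. Equivalence results for GMVELPs and VOPs

**Theorem 2.1.** *Let $K$ be invex with respect to $\eta$, let $\Phi$ be equilibrium-like, and let Condition C\* hold. Suppose that each $f_i$ is locally Lipschitz on $K$ and is pseudoinvex and quasiinvex with respect to $\phi_i$. Then, for $\bar x\in K$:*

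(a) *if $\bar x$ solves the GMVELP, then it is an efficient solution of the VOP;*

(b) *if $\bar x$ is an efficient solution of the VOP, then it solves the GGMVELP.*

*Hence Problems* (I), (II) *and* (III) *have the same solutions.*

*Proof.* (a) Suppose that $\bar x$ is not efficient. Put
$$D=\{x\in K: f_i(x)\le f_i(\bar x)\text{ for all }i\},\qquad I(x)=\{i: f_i(x)<f_i(\bar x)\}.$$
Choose $y\in D$ for which $I(y)\subseteq\{1,\dots,\ell\}$ has the largest number of elements. Then $I(y)\neq\emptyset$. By continuity of $f$ at $\bar x$, there is $t\in(0,1)$ such that $z=\bar x+t\eta(y,\bar x)\in K$ satisfies
$$f_i(y)<f_i(z)\quad\text{for all }i\in I(y). \tag{2.1}$$

Take any $\zeta\in\partial^c f(z)$ and set $d=\Phi(\zeta,\bar x,y)$. Condition C\* reads
$$\phi_i(\zeta_i,z,\bar x)=-\alpha(t)d_i,\qquad \phi_i(\zeta_i,z,y)=\beta(t)d_i. \tag{2.2}$$
By (2.1), (2.2) and (P), we have $d_i<0$ for all $i\in I(y)$. Moreover, for every index $i$, (2.2) gives
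$$
\begin{aligned}
d_i<0&\ \Longrightarrow\ f_i(z)<f_i(\bar x) &&\text{by (Q)},\\
d_i=0&\ \Longrightarrow\ f_i(z)\le f_i(\bar x) &&\text{by (P)},\\
d_i>0&\ \Longrightarrow\ f_i(z)<f_i(y)\le f_i(\bar x) &&\text{by (Q)}.
\end{aligned}
$$
Thus $z\in D$ and
$$\emptyset\ne I(y)\subseteq\{i:d_i<0\}\subseteq\{i:d_i\ne0\}\subseteq I(z).$$
By the choice of $y$, these inclusions are equalities, so $d\in-\mathbf R^\ell_+\setminus\{0\}$. From (1.1) and (2.2),
$$\Phi(\zeta,\bar x,z)=\alpha(t)d\in-\mathbf R^\ell_+\setminus\{0\}.$$
As $\zeta\in\partial^c f(z)$ was arbitrary, $\bar x$ does not solve the GMVELP.

(b) Suppose that $\bar x$ does not solve the GGMVELP. By (1.1), there are $x\in K$ and $\zeta\in\partial^c f(x)$ with $\Phi(\zeta,x,\bar x)\in\mathbf R^\ell_+\setminus\{0\}$. Then (P) gives $f_i(x)\le f_i(\bar x)$ for all $i$, and (Q) makes at least one of these inequalities strict. So $\bar x$ is not efficient. $\square$

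The theorem of Ceng and Yao is a special case. We state it with all of its original hypotheses. The terms in (i)–(iii) are defined in [3, Definitions 3.3, 3.7 and 3.8] and play no part in the proof.

**Corollary 2.2** ([3, Theorem 3.9]). *Let $K$ be invex with respect to $\eta$, let $\Phi$ be equilibrium-like, let Condition C hold, and let $\eta$ be skew, i.e., $\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$. Let each $f_i$ be locally Lipschitz on $K$, and pseudoinvex and quasiinvex with respect to $\phi_i$. Assume also that, for each $i$,*

(i) *$f_i$ is prequasiinvex and semi-strictly prequasiinvex with respect to $\eta$;*

(ii) *the Lebourg mean value condition with respect to $\phi_i$ holds for $f_i$;*

(iii) *$\partial^c f_i$ is quasimonotone with respect to $\phi_i$.*

*Then $\bar x\in K$ solves the GGMVELP if and only if it is an efficient solution of the VOP.*

*Proof.* Condition C implies Condition C\*, so Theorem 2.1 applies. $\square$

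**Remark 2.3.** Theorem 2.1 removes from [3, Theorem 3.9] the skewness of $\eta$, the two identities for $\eta$ in Condition C, and assumptions (i)–(iii). It also derives efficiency from the GMVELP, which asks less of $\bar x$ than the GGMVELP. Part (b) is stated in [3] for the GGMVELP but argued there for the GMVELP. Our proof of (b) is that argument, with (Q) supplying the strict inequality, and it gives the stated form.

**Remark 2.4.** The work lies in part (a), where all $\ell$ components must have the right sign at one and the same point. We know of two earlier ways to arrange this for objectives of pseudoconvex type.

1. The proof in [3] follows the scheme of [12] and [2]. A mean value property gives one intermediate point for each objective. Generalized monotonicity then transports the signs between these points, two at a time. In [3] this takes a two-parameter identity derived from Condition C, four subcases, and an iteration over the objectives.

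2. In the setting of Dini derivatives on line segments, Crespi, Hamel and Schrage [6] show that lower semicontinuous pseudoconvex functions are semistrictly quasiconvex. They also show that such a function is strictly decreasing, then constant, then strictly increasing along a segment, where some pieces may be absent. The test point is then placed in a common initial interval of decrease. See [7, Proposition 2.11 and the proof of Theorem 3.1] for this argument in the case of weak minimizers.

The proof above needs no mean value property, no transport of signs and no description of $f$ along the path. It compares values at the three points $\bar x,y,z$ and uses subgradients only at $z$.

Two of its ingredients are old. Testing near $\bar x$ on the path towards a better point is common to both methods just described. Comparing an intermediate point with the two ends of the path is the usual way of relating pseudoconvexity to quasiconvexity, and invexity to preinvexity; cf. [10, 11]. The step that we have not seen in earlier proofs is the maximal choice of $I(y)$, which replaces the remaining arguments.

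**Remark 2.5.** Neither (P) nor (Q) can be omitted from Theorem 2.1. In both examples below, $K=\mathbf R$, $\eta(y,x)=y-x$, and Condition C holds.

1. Let $\phi_i(u,x,y)=u(y-x)$ and $f(x)=(-x,(x-1)^3)$. Both components satisfy (Q). The point $0$ is efficient, but $\Phi(f'(1),0,1)=(-1,0)$, so it solves neither Minty problem.

2. Let $\ell=1$, $f\equiv0$ and $\phi_1(u,x,y)=x-y$. Then (P) holds and every point is efficient, but neither Minty problem has a solution.

## 3. Application to MVVIs

The proof of Theorem 2.1 uses the Lipschitz assumption only to know that $f$ is continuous and that $\partial^c f(x)\neq\emptyset$. It therefore remains valid for continuous $f$ when the sets $\partial^c f_i(x)$ in Definition 1.2 and in Problems (II) and (III) are replaced by arbitrary nonempty sets $T_i(x)\subseteq\mathbf R^n$. In particular, it gives the classical differentiable result.

**Corollary 3.1** (see [12]). *Let $K$ be convex. Let each $f_i$ be differentiable on an open set containing $K$ and pseudoconvex on $K$, i.e., $\langle\nabla f_i(x),y-x\rangle\ge0$ implies $f_i(x)\le f_i(y)$ for $x,y\in K$. Then $\bar x\in K$ is an efficient solution of the VOP if and only if*
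$$\big(\langle\nabla f_1(x),x-\bar x\rangle,\dots,\langle\nabla f_\ell(x),x-\bar x\rangle\big)\notin-\mathbf R^\ell_+\setminus\{0\}\quad\text{for all }x\in K.$$

*Proof.* Take $\eta(y,x)=y-x$, $\phi_i(u,x,y)=\langle u,y-x\rangle$ and $T_i(x)=\{\nabla f_i(x)\}$. Then (1.1), Condition C and (P) hold. Property (Q) is classical [10], and we include the argument.

Let $f_i(y)\le f_i(x)$ and $z=x+t(y-x)$ with $t\in(0,1)$. One of the numbers $\langle\nabla f_i(z),x-z\rangle$ and $\langle\nabla f_i(z),y-z\rangle$ is nonnegative. Hence $f_i(z)\le\max\{f_i(x),f_i(y)\}=f_i(x)$. Dividing $f_i(z)-f_i(x)$ by $t$ and letting $t\downarrow0$ gives $\langle\nabla f_i(x),y-x\rangle\le0$. The proof of Theorem 2.1 now applies. $\square$
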